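# Certifying the Curvature of Sublinear Neural Networks from Their Hausdorff Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Hausdorff error of a sublinear (log-sum-exp) network controls its curvature error, whatever its weights and temperature. Suppose that a network with $m$ neurons approximates a positively curved $C^2$ convex body in $\mathbb R^d$ with at most $\delta$ times the error of the best polytope with $m$ vertices. As $m\to\infty$, the worst relative error on the radii of curvature is infinite if $\delta>1$, finite if $\delta<1$, and of order $\delta$ when $\delta$ is small. We bound the constant of proportionality from below by lattice sphere packings and from above by the Cohn–Elkies bound. This determines it for $d=2,9,25$; in the plane it is $\pi^2/4$ for every such body. We also obtain estimates for higher derivatives and an inverse approximation theorem.

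## 1 Introduction

### 1.1 Approximation of convex bodies

The best polytope with $m$ vertices approximates a smooth convex body in $\mathbb R^d$ with Hausdorff error of order $m^{-2/(d-1)}$, and the constant is governed by the thinnest covering of $\mathbb R^{d-1}$ by balls [3, 4, 5]. Log-sum-exp networks [6] are a smoothed version of polytopes. Martinet [1] turned them into *sublinear networks*, which parametrize support and gauge functions, and proved that they are dense for the Hausdorff distance.

These networks are then differentiated twice, to solve the Minkowski problem [1] or to evaluate Willmore energies [2]. The density theorem does not justify this, since its proof uses nearly polyhedral networks, whose curvature is as wrong as possible. We therefore ask: *how well must a network fit a body before it is forced to fit its curvature?*

### 1.2 Derivatives of neural approximations

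For spherical harmonics, the answer is given by Bernstein's inequality. For neural networks such inequalities are scarce, as stressed in [7]; see [9] for a recent account. Those available for Gaussian networks typically assume separated centers [8] or a fixed bandwidth [10]. A training algorithm guarantees neither.

The closest result to ours is the lower bound of Ma, Wu and Yang [11] on the number of components of a univariate Gaussian mixture with prescribed variance and accuracy. It is a one-dimensional analogue of our temperature bound, and does not concern derivatives. We know of no earlier estimate of the curvature error of a sublinear network.

### 1.3 Main contributions

We assume nothing on the parameters and prove that:

(i) a network that beats the best polytope by a fixed factor has radii of curvature bounded above and below, and this threshold is exact;

(ii) its curvature error is at most proportional to the ratio of the two Hausdorff errors, up to a term that vanishes as $m\to\infty$;

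(iii) the optimal constant lies between two sphere packing constants, which coincide for $d=2,9,25$;

(iv) higher derivatives are controlled as well, and a fast approximation rate forces the target to be smooth.

We borrow Esseen's method for concentration functions [12], the linear programming method for designs and packings [13, 14, 15], and lattice sums of Gaussians [18]. The link between spectral gaps and packings is familiar from stealthy point configurations [19].

## 2 Sublinear networks and radii of curvature

### 2.1 Setting

Let $d\ge2$ and $n=d-1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A sublinear network of width $m$ is $p_\theta(x)=\beta\|x\|\,\mathrm{LSE}(W^Tx/\|x\|)$, with temperature $\beta>0$ and weights $W=(w_1,\dots,w_m)$. Writing $p=p_\theta$, $\lambda=1/\beta$ and $v_j=\beta w_j$, we have on $\mathbb S$
$$p(u)=\frac1\lambda\log\sum_{j=1}^m e^{\lambda v_j\cdot u}.$$
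The *softmax weights* $\sigma_j(u):=e^{\lambda(v_j\cdot u-p(u))}$ sum to $1$. By [1], $p$ is the support function of a compact convex set $\Omega_\theta$.

For a $C^2$ support function $h$, let $R_h(u)$ be the restriction of $\nabla^2h(u)$ to $u^\perp$. Its eigenvalues are the principal radii of curvature, and its inverse is the Weingarten map [20, §2.5].

We fix a body $K$ of class $C^2_+$ with $0$ in its interior, and denote its support function by $h$. Thus $aI\le R_h\le AI$ for some $0<a\le A$. Let $\omega(t)$ be $t$ plus the modulus of continuity of $\nabla^2h$ on $\mathbb S$ for the geodesic distance. It satisfies $\omega(Mt)\le(1+M)\omega(t)$. We set
$$N:=m^{1/n},\qquad \varepsilon:=d_H(\Omega_\theta,K)=\max_{\mathbb S}|p-h|.$$

Let $\Pi_m$ be the least Hausdorff distance from $K$ to an arbitrarily placed polytope with at most $m$ vertices. By [3, 4, 5],
$$N^2\Pi_m\longrightarrow c_K:=\frac14\Big(\frac{\vartheta_n\mathcal A}{V_n}\Big)^{2/n},\qquad \mathcal A:=\int_{\mathbb S}\sqrt{\det R_h}\,du. \tag{1}$$
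Here $V_n$ is the volume of the unit ball of $\mathbb R^n$, and $\vartheta_n$ is the least density of a covering of $\mathbb R^n$ by unit balls. The two quantities that we compare are
$$\mathrm{Fit}(\theta):=\frac{\varepsilon}{\Pi_m},\qquad \mathrm{Curv}(\theta):=\max_{u,e\in\mathbb S,\ e\perp u}\Big|\frac{R_p(u)e\cdot e}{R_h(u)e\cdot e}-1\Big|.$$
The positive constants $c,C$ never depend on the network.

### 2.2 Elementary estimates

For orthogonal $y,e\in\mathbb S$, let $\zeta(t)=y\cos t+e\sin t$ and $\rho=R_h(y)e\cdot e$, and define
$$H=h\circ\zeta-\nabla h(y)\cdot\zeta,\qquad P=p\circ\zeta-\nabla h(y)\cdot\zeta,\qquad G=p\circ\zeta-\nabla p(y)\cdot\zeta .$$
We have $H(0)=H'(0)=0$ and $H''+H=R_h(\zeta)\zeta'\cdot\zeta'$. Hence, for $|t|\le\pi$,
$$a(1-\cos t)\le H(t)\le A(1-\cos t),\qquad |H(t)-\rho t^2/2|\le Ct^2\omega(|t|). \tag{2}$$
Moreover $|P-H|\le\varepsilon$, and $G\ge0$ by convexity. The sum $G(t)+G(-t)=p(\zeta(t))+p(\zeta(-t))-2p(y)\cos t$ is within $4\varepsilon$ of $H(t)+H(-t)$, so
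$$2a(1-\cos t)-4\varepsilon\le G(t)+G(-t)\le At^2+4\varepsilon. \tag{3}$$

**Proposition 2.1.** *The radii of a network are the sum of a variance and an entropy:*
$$R_p(y)e\cdot e=\lambda\operatorname{Var}_{\sigma(y)}(v_j\cdot e)+\frac1\lambda\sum_j\sigma_j(y)\log\frac1{\sigma_j(y)}. \tag{4}$$
*If $\Lambda$ is a positive integer multiple of $\lambda$, then $p$ is also a network (of larger width) with temperature $1/\Lambda$. The function $f:=e^{\Lambda P}$ is entire, and*
$$|f(t+is)|\le f(t)^{\cosh s},\qquad |f(z)|\le e^{2\Lambda\varepsilon+A\Lambda|z|^2}\quad\text{for }|z|\le1. \tag{5}$$

*Proof.* Formula (4) follows by computing $(p\circ\zeta)''+p\circ\zeta$ at $0$. If $\Lambda=q\lambda$, expanding $(\sum_je^{\lambda v_j\cdot u})^q$ gives the second claim, and $f=(\sum_je^{\lambda(v_j-\nabla h(y))\cdot\zeta})^q$ is entire. The first bound in (5) holds because $\operatorname{Re}\zeta(t+is)=\zeta(t)\cosh s$ and $\sum b_j^r\le(\sum b_j)^r$ for $b_j\ge0$, $r\ge1$. The second follows from the first and (2). ∎

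When we pass to a multiple of $\lambda$, the symbols $m$ and $N$ still refer to the original network.

**Proposition 2.2.** *Let $v\in\mathbb R^d$, and let $h(u)-v\cdot u$ attain its minimum $t'$ over $\mathbb S$ at $y$. Then $v=\nabla h(y)-t'y$. For every real $t\le\min(t',a/2)$ and every $\Lambda>0$,*
$$h(u)-v\cdot u\ge t+\frac a{16}\|u-y\|^2,\qquad \int_{\mathbb S}e^{\Lambda(v\cdot u-h(u))}du\le Ce^{-\Lambda t}\Lambda^{-n/2}.$$

*Proof.* The formula for $v$ is the optimality condition. With (2), it gives $h(u)-v\cdot u\ge t'+(a-t')(1-y\cdot u)$, which proves the first inequality if $t'\le3a/4$. Otherwise, use $h(u)-v\cdot u\ge t'\ge t+a/4$. The second inequality follows by integration. ∎

Since $v_j\cdot u\le p(u)$, this applies to every neuron with $t=-\varepsilon$.

## 3 From the Hausdorff distance to the curvature

### 3.1 The polytope threshold

We first show that a network cannot beat polytopes at a low temperature. The usual bound $p-\max_jv_j\cdot u\le\beta\log m$ would lose a logarithm here.

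**Proposition 3.1.** *Let $\gamma<1$. There exist $m_0$ and $C_0\ge2$, depending on $K$ and $\gamma$, such that $m\ge m_0$ and $\mathrm{Fit}(\theta)\le\gamma$ imply $\lambda\le C_0N^2$.*

*Proof.* By (1), $\varepsilon\le CN^{-2}$. Assume $\lambda\ge2N^2$, and set $\eta=(N^2/\lambda)^{1/(n+2)}$ and $Q_0=\operatorname{Conv}(v_1,\dots,v_m)$. Since $\max_j\sigma_j=e^{-\lambda(p-h_{Q_0})}$, we have
$$1=\sum_j\sigma_j\le e^{-(\lambda-N^2)(p-h_{Q_0})}\sum_j\sigma_j^{N^2/\lambda}.$$
By Proposition 2.2, the last sum has integral at most $Cme^{2N^2\varepsilon}N^{-n}\le C$. Hence $\int_{\mathbb S}(p-h_{Q_0})\le C/\lambda$.

We now add vertices one at a time. Suppose that $Q_0\subset Q\subset\Omega_\theta$ and that $p(y)-h_Q(y)>\eta N^{-2}$ for some $y\in\mathbb S$. The convex function
$$\xi\in y^\perp\longmapsto h_Q(y+\xi)-\nabla p(y)\cdot(y+\xi)$$
is less than $-\eta N^{-2}$ at $0$. By (3), it is at most $CN^{-2}$ for $\|\xi\|\le1/N$. It is therefore at most $-\eta N^{-2}/2$ for $\|\xi\|\le c\eta/N$. So adding the vertex $\nabla p(y)\in\Omega_\theta$ increases $\int_{\mathbb S} h_Q$ by at least $c\eta^{n+1}N^{-n-2}$.

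The process thus stops after at most $C\lambda^{-1}\eta^{-n-1}N^{n+2}=C\eta m$ steps, which gives
$$\Pi_{\lfloor(1+C\eta)m\rfloor}\le\gamma\Pi_m+\eta N^{-2}.$$
By (1), this forces $\eta\ge c$ when $m$ is large. ∎

**Theorem 3.1.** *Let $\gamma<1$. There exist $m_0$ and $C$, depending on $K$ and $\gamma$, such that every network with $m\ge m_0$ and $\mathrm{Fit}(\theta)\le\gamma$ satisfies*
$$\|p-h\|_{C^2(\mathbb S)}\le C\tau,\qquad R_p\ge C^{-1}I,\qquad \beta\ge\frac{\log(1/\tau)}{Cm^{2/n}},$$
*where $\tau:=\mathrm{Fit}(\theta)+\omega(m^{-1/n})$. In particular, $\mathrm{Curv}(\theta)$ and the uniform error on the Weingarten map are $O(\tau)$.*

*Sketch of proof.* By (5), the function $e^{\lambda P}$ stays close to a Gaussian in a complex disc. This forces every softmax weight to be small, and counting neurons then bounds the temperature. The resulting disc of holomorphy has radius of order $\log(1/\tau)/N$, which is what a Cauchy estimate without logarithmic loss requires. Appendix B.1 contains the complete argument.

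**Remark 3.1.** It matters that all neurons share one temperature. Add to $p$ a second network with neurons $\pm te_1$ and temperature $\beta'\ll t^2\ll1$. The body moves by $O(t)$, while by (4) a radius grows by at least $t^2/\beta'$.

### 3.2 The optimal constant

The worst curvature error compatible with a given fit is
$$M_K(\delta):=\limsup_{m\to\infty}\ \sup\{\mathrm{Curv}(\theta):\ \theta\text{ has width }m,\ \mathrm{Fit}(\theta)\le\delta\}.$$
Let $\Delta_n^{\rm lat}$ be the largest density of a lattice sphere packing of $\mathbb R^n$. With $\hat\varphi(x)=\int\varphi(\xi)e^{-ix\cdot\xi}d\xi$, the Cohn–Elkies bound [15] is
$$\Delta_n^{\rm LP}:=\inf\ 2^{-n}V_n\,\varphi(0)/\hat\varphi(0).$$
The infimum is over real even Schwartz functions on $\mathbb R^n$ with $\hat\varphi\ge0$, $\hat\varphi(0)>0$, and $\varphi\le0$ outside the unit ball. The two constants are equal for $n=1$ [15], $n=8$ [16] and $n=24$ [17].

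**Theorem 3.2.** *$M_K(\delta)$ is finite for $0<\delta<1$ and infinite for $\delta>1$. Moreover,*
$$4\pi^2\Big(\frac{\vartheta_n\Delta_n^{\rm lat}}{V_n^2}\Big)^{2/n}\le\liminf_{\delta\to0}\frac{M_K(\delta)}\delta\le\limsup_{\delta\to0}\frac{M_K(\delta)}\delta\le4\pi^2\Big(\frac{\vartheta_n\Delta_n^{\rm LP}}{V_n^2}\Big)^{2/n}.$$
*For $d=2,9,25$, the limit therefore exists and does not depend on $K$. For $d=2$ it equals $\pi^2/4$.*

*Sketch of proof.* At scale $\lambda^{-1/2}$, the neurons form a positive measure whose convolution with a Gaussian is almost constant. Such a measure almost has a spectral gap. The radius of this gap bounds the ratio between the curvature error and the Hausdorff error, and is itself limited by the density of the neurons. For the converse, we place the neurons on lattices dual to a densest packing. Appendix B.2 contains the complete argument.

**Remark 3.2.** The planar constant can be seen on the unit disc, where $\Pi_m\sim\pi^2/(4m^2)$. Neurons on a regular $m$-gon give $p\approx1+\varepsilon\cos mt$, hence $\mathrm{Curv}\approx m^2\varepsilon\approx\frac{\pi^2}4\mathrm{Fit}$. For $d=3$ the lower bound is $4\pi^2/9$, and the upper bound agrees with it to the numerical precision tabulated in [15].

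## 4 Applications

### 4.1 Universal approximation of the curvature

**Proposition 4.1.** *There exist networks $\theta_m$ of width $m$ with $d_H(\Omega_{\theta_m},K)=o(m^{-2/n})$. Every such sequence converges to $h$ in $C^2(\mathbb S)$.*

*Proof.* For each $\delta>0$, the construction in Appendix B.2 achieves $\mathrm{Fit}\le\delta$ for all large $m$. The convergence follows from Theorem 3.1. ∎

Thus, minimizing the Hausdorff distance up to a constant factor recovers the curvature, although no derivative appears in the loss. It also follows that the Minkowski loss of [1] has infimum zero whenever the prescribed curvature is that of a $C^2_+$ body.

**The gauge parametrization.** The gauge of $K$ is the support function of the polar body $K^\circ$, which is also $C^2_+$. Our results therefore apply to gauge networks, with $\mathrm{Fit}=\max_{\mathbb S}|p-g_K|/\Pi_m(K^\circ)$. The Weingarten map of $\{p\le1\}$ at $u/p(u)$ is a smooth function of $(p,\nabla p,\nabla^2p)(u)$, so its error is again $O(\tau)$.

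### 4.2 Higher derivatives and an inverse theorem

**Theorem 4.1.** *Let $s>2$ be a non-integer.*

*(a) If $h\in C^s(\mathbb S)$, then the networks of Theorem 3.1 satisfy $\|p-h\|_{C^k}\le Cm^{k/n}(\varepsilon+m^{-s/n})$ for all integers $0\le k<s$.*

*(b) If $K$ is only assumed to be $C^2_+$, and networks of width $m$ approximate it with Hausdorff error $O(m^{-s/n})$, then $h\in C^s(\mathbb S)$.*

The proof is in Appendix B.3.

## 5 Discussion

Sublinear networks are governed by two different lattice problems. At low temperature they behave like polytopes, and the neurons must solve a covering problem. At the higher temperatures needed for an accurate fit, the error is an aliasing effect, and the relevant problem is packing in frequency space.

**Limitations.** We prove that the two bounds of Theorem 3.2 coincide only for $d=2,9,25$, and we do not treat $\delta=1$. The target must be $C^2_+$, which excludes corners and flat parts. The fit is measured in the uniform norm, whereas training often uses a mean square loss. Finally, we do not prove the converse of Theorem 4.1(b).

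## 6 Conclusion

The Hausdorff error of a sublinear network certifies its curvature once it falls below that of the best polytope of the same size. The certificate is linear in the error and requires no knowledge of the parameters. A version for mean square errors and noisy samples is a natural next step.

## Appendix A. Classical facts from analysis

**(A1) Two-constants theorem** [21]. Let $\psi$ be holomorphic near a closed half-disc with center $0$ and radius $r$. If $|\psi|\le b$ on the diameter and $|\psi|\le M$ on the arc, with $b\le M$, then $|\psi(z)|\le b(M/b)^{2|z|/r}$. Indeed, the harmonic measure of the arc is at most $\frac4\pi\arctan(|z|/r)$.

**(A2) Bernstein's inequality** [22, Ch. 11]. If an entire function of exponential type at most $1$ is bounded by $1$ on $\mathbb R$, then so are its derivatives.

**(A3) Subordination.** Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. For $b\ge0$, the function $e^{-b\langle\xi\rangle}$ is positive definite. For $b>0$ this follows from
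$$e^{-b\langle\xi\rangle}=\frac b{2\sqrt\pi}\int_0^\infty e^{-t\|\xi\|^2}e^{-t-b^2/4t}\,t^{-3/2}dt.$$

**(A4) Hölder norms.** By polarization in normal coordinates, the $C^k(\mathbb S)$ norm is equivalent to the supremum of the derivatives of order at most $k$ along great circles. If $s$ is not an integer and $\|g_j\|_{C^k}\le C2^{j(k-s)}$ for $0\le k\le\lceil s\rceil$, then $\sum_jg_j\in C^s$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

By (1) and Proposition 3.1, we have $\varepsilon\le CN^{-2}$, $N^2\varepsilon\le C\tau$ and $\lambda\le C_0N^2$. Set $L=\max(1,\log(1/\tau))$. Since $\tau\ge1/N$, we have $L\le\log N$ for $m$ large.

**Lemma B.1.** *We have $\lambda\le CN^2/L$. For every great circle, $P$ extends holomorphically to $|z|\le cL/N$, where $|P|\le C(L/N)^2$.*

*Proof.* Let $\tau_0$ be a small constant, as required by Steps 1 and 2 below.

Suppose first that $\tau>\tau_0$, so that $L$ is bounded. Choose a multiple $\Lambda\in[C_0N^2,2C_0N^2]$ of $\lambda$. By (5), $|f|\le C$ for $|z|\le1/N$, while $f(0)\ge e^{-\Lambda\varepsilon}\ge c$. Hence $|f/f(0)-1|\le1/2$ for $|z|\le c/N$, and $P=\Lambda^{-1}\log f$ has the required properties.

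Suppose now that $\tau\le\tau_0$. Let $\Lambda$ be the least multiple of $\lambda$ with $\Lambda\ge N^2/L$, so that $\Lambda\le C_0N^2$. Fix $c_1\in(0,1/8]$ with $96Ac_1^2\le1/4$, and set $r=c_1\sqrt{L/\Lambda}$. Then $8r\le L/N\le1$.

*Step 1: comparison with a Gaussian.* Let $\psi(z)=f(z)e^{-\Lambda\rho z^2/2}-1$. For real $|t|\le8r$, (2) gives
$$\Lambda|P(t)-\rho t^2/2|\le\Lambda\varepsilon+CL\,\omega(L/N)\le CL^2e^{-L},$$
hence $|\psi(t)|\le e^{-L/2}$. For complex $|z|\le8r$, (5) gives $|\psi(z)|\le1+Ce^{L/4}\le e^{L/2}$. By (A1),
$$|\psi(z)|\le e^{-L/4}\le1/2\qquad\text{for }|z|\le r. \tag{6}$$

*Step 2: the temperature.* We may assume $\lambda\ge N^2/L$, so that $\Lambda=\lambda$. Fix $y$, and number the neurons so that $\sigma_1=\sigma_1(y)\ge1/m$ is the largest softmax weight at $y$. For $\xi\in y^\perp$, let
$$\Sigma(\xi)=\sum_j(\sigma_j/\sigma_1)^{\langle\xi\rangle}e^{i\lambda(v_j-v_1)\cdot\xi}.$$
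If $\xi=e\sinh s$, then $\zeta(is)=\langle\xi\rangle y+i\xi$ and $\Sigma(\xi)=f(is)\,e^{\lambda(\nabla h(y)-v_1)\cdot\zeta(is)}$. For $\|\xi\|\le r$, (6) therefore yields
$$|\Sigma(\xi)|\le C\sigma_1^{-\langle\xi\rangle}e^{-a\lambda\|\xi\|^2/4}\le C\sigma_1^{-1}e^{-a\lambda\|\xi\|^2/8}.$$
In the last inequality we used $\sigma_1^{1-\langle\xi\rangle}\le m^{\|\xi\|^2/2}$ and $\log m\le a\lambda/4$, which holds since $\lambda\ge N^2/\log N$.

Let $\chi$ be the self-convolution of the indicator of the ball of radius $1/2$ in $y^\perp$. It is positive definite and supported in the unit ball. By (A3), every term of $\Sigma$ contributes a nonnegative amount to $\int\chi(\xi/r)\Sigma(\xi)\,d\xi$, and the first term contributes $cr^n$. Thus $cr^n\le C\sigma_1^{-1}\lambda^{-n/2}$. Since $y$ was arbitrary,
$$\sigma_j(y)\le C_2L^{-n/2}\qquad\text{for all }j\text{ and }y.$$
It follows that $v_j\cdot u\le h(u)-t$ on $\mathbb S$, where $t=\lambda^{-1}\log(L^{n/2}/C_2)-\varepsilon$. For $m$ large we have $t\le a/2$, and Proposition 2.2 gives
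$$|\mathbb S|=\sum_j\int_{\mathbb S}\sigma_j\le Cme^{2\lambda\varepsilon}(L\lambda)^{-n/2}.$$
Hence $\lambda\le CN^2/L$.

*Step 3: the extension.* We now know that $N^2/L\le\Lambda\le CN^2/L$, so $r$ is comparable to $L/N$. By (6), the function $\rho z^2/2+\Lambda^{-1}\log(1+\psi)$ is the required extension of $P$. ∎

**Lemma B.2.** *Let $L\ge1$, let $\ell\ge2$ be an integer, and let $b\ge e^{-CL}$. Let $E$ be holomorphic near the disc $|z|\le cL/N$. Assume that $|E|\le C(L/N)^2$ on this disc and that $|E(t)|\le bN^{-2}(1+N|t|)^\ell$ at its real points. Then $|E^{(k)}(0)|\le C'bN^{k-2}$, where $C'$ depends only on $c,C,\ell,k$.*

*Proof.* Consider $N^2E(z/N)/(z\pm i)^\ell$ on the upper, respectively lower, half-disc of radius $cL$. There, $|z\pm i|\ge\max(1,|z|)$. This function is thus bounded by $2^\ell b$ on the diameter and by $Cc^{-2}\le Cc^{-2}e^{CL}b$ on the arc. For $|z|\le c/2$, the exponent in (A1) is at most $1/L$, so the function is $O(b)$. We conclude by Cauchy's estimates. ∎

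*The $C^2$ estimate.* Take $E=P-\rho z^2/2$. By (2), $|E(t)|\le C\tau N^{-2}(1+N|t|)^3$ for real $t$ in the disc of Lemma B.1, and $\tau\ge e^{-L}$. Lemma B.2 gives $|E^{(k)}(0)|\le C\tau N^{k-2}$. For $k\le2$, these are the derivatives of $(p-h)\circ\zeta$ at $0$. Hence $\|p-h\|_{C^2}\le C\tau$. The bound on $\beta$ is part of Lemma B.1.

*The lower bound on the radii.* Represent $p$ with a multiple $\Lambda\in[C_0N^2,2C_0N^2]$ of $\lambda$, and draw one neuron $v$ of this representation according to its softmax weight $\sigma$ at $y$. Let $X=(v-\mathbb Ev)\cdot e$ and $Y=\log(1/\sigma)\ge0$. By (4) and a direct computation,
$$R:=R_p(y)e\cdot e=\Lambda\,\mathbb EX^2+\Lambda^{-1}\mathbb EY,\qquad e^{\Lambda G(t)}=\mathbb Ee^{T_t},$$
where $T_t=(1-\cos t)Y+\Lambda X\sin t$.

Take $t=s/\sqrt\Lambda$, with $s$ a large constant; for $m$ large, $t\le1/4$. By (3), after possibly replacing $e$ by $-e$, we have $\mathbb Ee^{T_t}\ge4$. Let $t'=\arcsin(2\sin t)$. Then $1-\cos t'\ge2(1-\cos t)$, so $2T_t\le T_{t'}$, and (3) gives $\mathbb Ee^{2T_t}\le C$. By the Paley–Zygmund inequality, $\mathbb P(T_t\ge\log2)\ge c$. Therefore
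$$c\le\mathbb E|T_t|\le s^2R/2+s\sqrt R,$$
and $R$ is bounded below. ∎

### B.2 Proof of Theorem 3.2

Finiteness for $\delta<1$ follows from Theorem 3.1. For $\delta>1$ and $m$ large, take as $v_j$ the vertices of a best polytope, repeated if necessary, and let $\beta\to0$. Then $\mathrm{Fit}\to1$. The quantity $\mathrm{Curv}$ cannot stay bounded, since the limit of $p$ is not differentiable.

In what follows, $g$ is the standard Gaussian density on $\mathbb R^n$, and $D(\Delta):=V_n/((4\pi)^n\Delta)$. By (1),
$$c_K\,(D(\Delta)\mathcal A)^{-2/n}=4\pi^2(\vartheta_n\Delta/V_n^2)^{2/n}. \tag{7}$$

**Lemma B.3.** *Let $0<D<D(\Delta_n^{\rm LP})$. There exist $k_0$ and a radial, continuous, compactly supported function $Z\ge0$ with $\int Z\le1$ and the following property. If $k\ge k_0$ and $\mu$ is a positive measure on $\mathbb R^n$ with $|\mu*g-1|\le e^{-k^2/2}$, then*
$$\sum_{x\in\operatorname{supp}\mu}Z(kx)\ge D.$$

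*Proof.* Let $\mu_k$ be $k^n$ times the image of $\mu$ under $x\mapsto kx$. Let $\psi$ be a Schwartz function with spectrum in the ball of radius $r<1$. Then $k^n\psi(k\,\cdot)=g*\psi_k$, where $\hat\psi_k(\xi)=\hat\psi(\xi/k)e^{\|\xi\|^2/2}$. Bounding $\|\psi_k\|_1$ by a Sobolev norm of $\hat\psi_k$, we get
$$\Big|\int\psi\,d\mu_k-\int\psi\Big|\le e^{-k^2/2}\|\psi_k\|_1\le C_\psi k^Ce^{-(1-r^2)k^2/2}. \tag{8}$$
The constant $C_\psi$ is controlled by Schwartz seminorms, and the same bound holds for all translates of $\psi$. Taking $\psi\ge0$ shows that the mass given by $\mu_k$ to unit balls is uniformly bounded.

Slightly dilating a nearly optimal function for $\Delta_n^{\rm LP}$, we find $r<1$, $D'>D$ and $\varphi$ such that $\hat\varphi\ge0$, $\varphi\le0$ outside the ball of radius $r$, and $(2\pi)^n\varphi(0)<\hat\varphi(0)/D'$. Choose a radial Schwartz function $w\ge0$ with $\int w^2=1$ and spectrum in a very small ball. By Plancherel's formula, $\int\varphi|\hat w|^2<\hat\varphi(0)/D'$.

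Let $\nu=w\mu_k$. By (8), as $k\to\infty$, we have $\hat\nu\to\hat w$ uniformly on the ball of radius $r$, and $\int w^2d\mu_k\to1$. Both limits are uniform in $\mu$. For $k$ large,
$$\hat\varphi(0)\sum_xw(x)^2\mu_k(\{x\})^2\le\iint\hat\varphi(x-x')\,d\nu\,d\nu=\int\varphi|\hat\nu|^2\le\int_{\|\xi\|\le r}\varphi|\hat\nu|^2\le\frac{\hat\varphi(0)}{D'}.$$

Let $Z\le w^2$ be a radial truncation of $w^2$, equal to $w^2$ on a ball so large that $(\int Z\,d\mu_k)^2\ge D/D'$ for large $k$. If $\sum_{\operatorname{supp}\mu_k}Z$ is infinite, there is nothing to prove. Otherwise $\mu_k$ is atomic on $\{Z>0\}$, and the Cauchy–Schwarz inequality gives $D/D'\le(1/D')\sum_{\operatorname{supp}\mu_k}Z$. ∎

**Lemma B.4.** *Let $\Phi$ be entire and positive on $\mathbb R$, with $|\log\Phi|\le\eta$ on $\mathbb R$ and $|\Phi(t+is)|\le e^{\eta+s^2/2}$. Then, uniformly in $\Phi$ as $\eta\to0$,*
$$|(\log\Phi)''(0)|\le(2+o(1))\,\eta\log(1/\eta).$$

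*Proof.* Let $\kappa=\sqrt{2\log(1/\eta)}$ and $\Psi=(\Phi-1)/\eta$. We have $|\Psi|\le1+o(1)$ on $\mathbb R$, and $|\Psi|\le3e^{\kappa^2}$ on the strip $|s|\le\kappa$. By the three-lines theorem, $|\Psi(t+is)|\le3e^{\kappa|s|}$ on this strip. The functions $\Psi(\cdot/\kappa)$ thus form a normal family as $\eta\to0$, and (A2) applies to their limits. Hence $|\Psi^{(j)}(0)|\le(1+o(1))\kappa^j$ for $j=1,2$. We conclude with the identity $(\log\Phi)''=\eta\Psi''/\Phi-(\eta\Psi'/\Phi)^2$. ∎

**Upper bound.** Fix $D$ and $Z$ as in Lemma B.3, and a small $\delta\le1/2$. Take networks with $m\to\infty$, $\mathrm{Fit}\le\delta$ and $\mathrm{Curv}\to M_K(\delta)$. By Proposition 3.1, we may assume $\lambda/N^2\to\lambda_*\le C_0$, with $C_0$ independent of $\delta$. Define $k$ by $e^{-k^2/2}=e^{C_0c_K\delta}-1$, so that $k\to\infty$ as $\delta\to0$. In Steps 1 and 2 we prove that
$$k^2\lambda_*\le(D\mathcal A)^{-2/n}. \tag{9}$$
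For this we may assume $\lambda_*>0$, so that $(\log m)/\lambda\to0$.

*Step 1: the neurons seen from one direction.* For $u\in\mathbb S$, let
$$b_j(u)=e^{\lambda(v_j\cdot u-h(u))},\qquad x_j(u)=\sqrt\lambda\,R_h(u)^{-1/2}\operatorname{proj}_{u^\perp}(v_j-\nabla h(u)).$$
For $\xi\in u^\perp$, put $w=u+\lambda^{-1/2}R_h(u)^{-1/2}\xi$. Since $\|w\|\ge1$, comparing $\ell^1$ and $\ell^{\|w\|}$ norms gives
$$m^{1-\|w\|}e^{\lambda p(w)}\le\sum_je^{\lambda v_j\cdot w}\le e^{\lambda p(w)}.$$
Moreover $m^{1-\|w\|}\to1$ and $\lambda(h(w)-\nabla h(u)\cdot w)\to\|\xi\|^2/2$. Therefore
$$\limsup_m\Big|\log\sum_jb_je^{x_j\cdot\xi}-\frac{\|\xi\|^2}2\Big|\le C_0c_K\delta\qquad\text{for every }\xi.$$
Every subsequence of the measures $\sum_jb_j\delta_{x_j}$ thus has a further subsequence that converges weakly, together with its Laplace transforms, to some $\nu$. The measure $\mu=\nu/g$ satisfies $\mu*g(\xi)=e^{-\|\xi\|^2/2}\int e^{x\cdot\xi}d\nu$, so Lemma B.3 applies to it.

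Call the neuron $j$ *active at $u$* if $b_j(u)\ge m^{-2}$. The other neurons have total mass at most $1/m$, so every point of $\operatorname{supp}\mu$ is a limit of points $x_j$ with $j$ active. Hence
$$\liminf_m\sum_{j\text{ active at }u}Z(kx_j(u))\ge D\qquad\text{for every }u\in\mathbb S. \tag{10}$$

*Step 2: counting.* Write $v_j=\nabla h(y_j)-t_jy_j$ as in Proposition 2.2. If $j$ is active at $u$, that proposition shows that $|t_j|$ and $\|u-y_j\|^2$ are $O((\log m)/\lambda)$. A first-order expansion of $\nabla h$ then gives, uniformly,
$$\|x_j(u)\|^2=(1+o(1))\,\lambda\,\nabla^2h(y_j)(u-y_j)\cdot(u-y_j).$$
So the integral of $Z(kx_j(u))\sqrt{\det R_h(u)}$ over the set where $j$ is active is at most $(1+o(1))(k^2\lambda)^{-n/2}$. Summing over $j$ and applying Fatou's lemma to (10), we obtain $D\mathcal A\le(k^2\lambda_*)^{-n/2}$. This is (9).

*Step 3: the curvature.* Let $\Lambda$ be the least multiple of $\lambda$ with $\Lambda\ge N^2/k^4$. Along a subsequence, $\Lambda/N^2\to\Lambda_*\in[k^{-4},\lambda_*+k^{-4}]$. Choose $y,e$ attaining $\mathrm{Curv}$, and set $\Phi_m(z)=f(z/\sqrt{\Lambda\rho})\,e^{-z^2/2}$. Then
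$$|(\log\Phi_m)''(0)|=|P''(0)/\rho-1|=\mathrm{Curv}+O(\varepsilon).$$
By (2), (5) and Montel's theorem, a subsequence of $\Phi_m$ converges to a function satisfying the assumptions of Lemma B.4 with $\eta=\Lambda_*c_K\delta$. As $\delta\to0$, we have $2\log(1/\eta)=k^2+O(\log k)$. Hence, by (9),
$$M_K(\delta)\le(1+o(1))\,k^2\Lambda_*c_K\delta\le(1+o(1))\,(D\mathcal A)^{-2/n}c_K\,\delta.$$
We let $D\to D(\Delta_n^{\rm LP})$ and use (7).

**Lower bound.** Fix a small $t>0$, and regard $R_h$ as a continuous Riemannian metric on $\mathbb S$, of total volume $\mathcal A$.

*Step 1: charts and lattices.* Slightly thicken the cells of a fine triangulation of $\mathbb S$, and normalize the metric at one point of each cell. This gives smooth charts $\psi_j:U_j\subset\mathbb R^n\to\mathbb S$, $1\le j\le J$, which cover $\mathbb S$, distort lengths by a factor at most $1+t$, and satisfy $\sum_j|U_j|\le(1+Ct)\mathcal A$. Add one more chart $\psi_0$ with the same distortion and $|U_0|\le t$. Let $(\chi_j)_{0\le j\le J}$ be a subordinate continuous partition of unity with $\chi_0\not\equiv0$.

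For a lattice $\Gamma$, let $|\Gamma|$ be its covolume and $\Gamma^\perp=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$. For $j\ge1$, choose $\Gamma_j$ so that $\Gamma_j^\perp$ is a densest packing lattice with minimal length $1$. Then $1/|\Gamma_j|=D(\Delta_n^{\rm lat})$. Choose $\Gamma_0$ so that $\Gamma_0^\perp=(1+t)^{-3}\mathbb Z\times\mathbb Z^{n-1}$. We have
$$Q:=\Big(\sum_{j=0}^J\frac{|U_j|}{|\Gamma_j|}\Big)^{-2/n}\ge(1-Ct)\,(D(\Delta_n^{\rm lat})\mathcal A)^{-2/n}.$$

*Step 2: the network.* Fix a large $k$ and, for each $m$, set $\lambda=QN^2/k^2$. To each node $y=\psi_j(\gamma/(k\sqrt\lambda))$, $\gamma\in\Gamma_j$, assign the weight
$$c_y=(2\pi)^{-n/2}k^{-n}|\Gamma_j|\,\chi_j(y)\,\mathrm{Jac}_j(y),$$
where $\mathrm{Jac}_j$ is the Jacobian of $\psi_j$ for the metric $R_h$. For each node with $c_y\ge1/\lambda$, take the neuron
$$v=\nabla h(y)+\lambda^{-1}(\log c_y)\,y.$$
The normal shift plays the role of the bias that the architecture lacks. For $m$ large there are at most $m$ such neurons, by the definition of $Q$. We complete them with zero vectors. Since $\min_{\mathbb S}h>0$, we have uniformly on $\mathbb S$
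$$e^{\lambda(p-h)(u)}=\sum_yc_y^{\,y\cdot u}\,e^{-\lambda(h(u)-\nabla h(y)\cdot u)}+o(1).$$
Since $1/\lambda\le c_y\le1$, (2) bounds each term by $e^{-a\lambda\|u-y\|^2/4}$. When $\|u-y\|=O(\lambda^{-1/2})$, we also have $c_y^{\,y\cdot u}=(1+o(1))c_y$.

*Step 3: its local limit.* Let $u_m\to u$ in $\mathbb S$, and define for $\xi\in u^\perp$
$$F_m(\xi)=\lambda\,(p-h)\big(u_m+\lambda^{-1/2}R_h(u)^{-1/2}\xi\big).$$
Along a subsequence, the rescaled nodes of each chart containing $u$ converge to a translate of the lattice $k^{-1}R_h(u)^{1/2}(d\psi_j)\Gamma_j$. By (2) and dominated convergence, $e^{F_m}\to\sum_j\chi_j(u)\Theta_j$. Here $\Theta_j$ is the periodization of $g$ along that translate, normalized to have mean $1$.

By Poisson's formula, the Fourier coefficient of $\Theta_j$ at a frequency $\xi'$ of the reciprocal lattice has modulus $e^{-\|\xi'\|^2/2}$. One pair of opposite frequencies of $\Theta_0$ has length $k\ell(u)$, where $\ell$ is continuous and $(1+t)^{-4}\le\ell\le(1+t)^{-2}$. All other nonzero frequencies of all the $\Theta_j$ have length at least $k/(1+t)$. Set
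$$\alpha_k=\max_u\,2\chi_0(u)\,e^{-k^2\ell(u)^2/2}\ \ge\ c\,e^{-k^2(1+t)^{-4}/2}.$$
The limit $F$ of $F_m$ therefore has the form
$$F(\xi)=2\chi_0(u)e^{-k^2\ell(u)^2/2}\cos\big(k\ell(u)\,e\cdot\xi+\phi\big)+o(\alpha_k),$$
for some unit vector $e$ and phase $\phi$. The remainder is $o(\alpha_k)$ as $k\to\infty$, uniformly in $\xi$, $u$ and the subsequence.

*Step 4: conclusion.* Taking $u_m$ where $|p-h|$ is largest, we get $\limsup_m\lambda\varepsilon\le(1+o(1))\alpha_k$. By (1), this means
$$\limsup_m\mathrm{Fit}\le(1+o(1))\,\frac{k^2\alpha_k}{Qc_K}.$$

Next take $u_m=u$ attaining $\alpha_k$. On bounded sets, $|\partial_e^2F_m|\le(1+o(1))\,\mathrm{Curv}$ as $m\to\infty$. Consider the second difference of $F$ at a crest of the cosine, in the direction $e$ and with step $t/(k\ell(u))$. Its modulus is $\alpha_k(2-2\cos t+o(1))$. For $k$ large, it follows that
$$\liminf_m\mathrm{Curv}\ge(1-Ct)\,k^2\alpha_k.$$

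The function $k\mapsto k^2\alpha_k$ is positive and continuous, and tends to $0$. For every small $\delta$, we can therefore choose a large $k$ with $(1+t)k^2\alpha_k=Qc_K\delta$. Then $\mathrm{Fit}\le\delta$ for all large $m$, and $M_K(\delta)\ge(1-Ct)Qc_K\delta$. We let $t\to0$ and use (7). ∎

### B.3 Proof of Theorem 4.1

**(a)** Let $E$ be $P$ minus the Taylor polynomial of $H$ of degree $\lfloor s\rfloor$ at $0$, and let $b=C(N^2\varepsilon+N^{2-s})$. On the disc of Lemma B.1 we have $|E|\le C(L/N)^2$, and at its real points $|E(t)|\le bN^{-2}(1+N|t|)^{\lceil s\rceil}$. Since $\omega(t)\le Ct^{\min(1,s-2)}$ for $t\le1$, we have $b\ge c\,\tau^{\max(1,s-2)}\ge e^{-CL}$. Lemma B.2 and (A4) give the claim.

**(b)** Let $p_j$ be the approximants with $N=2^j$. For $j$ large, they satisfy $\mathrm{Fit}\le1/2$. Along a great circle, let $E=(p_{j+1}-p_j)\circ\zeta$, so that $|E|\le C2^{-js}$ on $\mathbb R$.

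By Lemma B.1, $E$ is holomorphic and bounded by $Cj^22^{-2j}$ for $|z|\le c2^{-j}$. By (A1), it is bounded by $Cj2^{-j(s+2)/2}$ on the disc of one quarter the radius. Cauchy's estimates and (A4) then show that $h\in C^{s'}$ for some $s'>2$.

Consequently, the quantity $\tau$ associated with $p_j$ decays like a power of $2^{-j}$, and $L$ is comparable to $j$. By Lemma B.1 again, $E$ is holomorphic and bounded by $Cj^22^{-2j}$ on the larger disc $|z|\le cj2^{-j}$. Lemma B.2 now applies with $b=C2^{j(2-s)}$ and gives
$$\|p_{j+1}-p_j\|_{C^k}\le C_k2^{j(k-s)}\qquad\text{for every }k.$$
By (A4), $h\in C^s(\mathbb S)$. ∎
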